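# The Sample Complexity of Principal-Agent Reward Shaping with a Noisy Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

In budgeted reward shaping, a principal spreads a budget $B$ over the state-action pairs of a Markov decision process (MDP), and an agent best responds. Ben-Porat, Mansour, Moshkovitz and Taitler studied this problem with complete information and left learning open. We consider a principal who knows neither the agent's reward nor the transitions. In each episode she may post bonuses totaling $\beta B$, and she observes one trajectory.

Suppose that the MDP is layered with horizon $H$, that $1+\Omega(1)\le\beta\le|S|$, and that the agent's reward varies between episodes by a small inverse-polynomial amount. We prove that the worst-case number of episodes needed to compete with the best bonus of budget $B$ is
$$\exp\Big(\tilde\Theta\big(\min\{H,\sqrt{|S|/\beta}\}\big)\Big).$$
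The lower bound holds with two actions and known transitions. Stochastic trees and deterministic processes need only polynomially many episodes. The noise is essential: with known transitions and no noise, quasi-polynomially many episodes suffice. All bounds concern episodes, not running time.

## 1 Introduction

Organizations often depend on decisions that others make. A delivery platform cares about the routes its couriers take, but the couriers choose those routes. The platform can announce bonuses for particular decisions, up to a limit. It rarely knows what each decision costs a courier, so it must experiment, and its experiments face a similar limit. It may therefore be unable to afford a visit to the very states it needs to learn about.

Ben-Porat et al. [1] model the planning side of this problem as a Stackelberg game between Principal (she) and Agent (he). Principal posts nonnegative bonuses that sum to at most $B$. A bonus counts against the budget even if Agent never collects it. They prove NP-hardness, give approximation algorithms for stochastic trees and deterministic decision processes (DDPs), and propose incomplete information as a direction for future work.

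We study the case in which Principal is the uninformed party. As in the bi-criteria guarantees of [1], she may exceed the benchmark budget by a factor $\beta>1$. We ask: *how many episodes does Principal need to find a near-optimal bonus, if every experiment must respect her budget?*

**Our Contribution.** A learner who controls the actions can solve a tabular MDP with polynomially many episodes [2, 7]. We show that a learner who must buy the actions cannot, and we determine her sample complexity up to logarithmic factors in the exponent.

**Theorem 1** (Informal statement of Theorems 4 and 5). *Consider layered MDPs with $1+\Omega(1)\le\beta\le|S|$, where Agent's reward is perturbed in each episode by sufficiently small inverse-polynomial noise. Then $\exp(\tilde\Theta(\min\{H,\sqrt{|S|/\beta}\}))$ episodes are necessary and sufficient for Principal to come within a small constant of her optimal utility under budget $B$.*

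In particular, multiplying the budget by $|S|^{0.99}$ does not restore polynomial sample complexity. In the hard instances the optimal bonus earns Principal a reward in every episode, yet a learner waits exponentially long for her first reward.

The square root balances two costs. Principal can guess a sparse bonus that reproduces Agent's optimal values to within $\delta B$, using $\exp(\tilde O(1/\delta))$ guesses. She can then cover the remaining error by direct payments. These keep Agent on course with probability $\exp(-\tilde O(|S|\delta/\beta))$.

We also identify two settings in which learning is much easier.

**Theorem 2** (Informal statement of Theorems 3 and 6). *Fix $\beta>1$. Under sufficiently small inverse-polynomial noise, layered stochastic trees and DDPs can be learned with polynomially many episodes. With known transitions and no noise, every layered MDP can be learned with quasi-polynomially many episodes.*

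### 1.1 Related Work

Besides [1], the closest work is on policy teaching. Zhang and Parkes [13] elicit an unknown reward under an incentive budget, and Zhang et al. [14] do so for a prescribed target policy. In both, the principal knows the transitions and observes the agent's entire policy. Our Principal sees only the states that Agent agrees to visit.

Dogan et al. [3] and Scheid et al. [10] learn incentives in bandit problems. Wu et al. [12] and Helou [5] learn payments in MDPs, where payments reduce the principal's utility and do not draw on a budget shared among states. Like [5, 10], we price an action by searching for the payment at which Agent switches to it.

Exponential bounds appear in other incentive problems. Zhu et al. [15] prove a lower bound for contracts with hidden actions and heterogeneous agents, whereas our actions are observed and our agents are almost identical. Simchowitz and Slivkins [11] explore an MDP through recommendations, with an exponential upper bound.

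We borrow several standard tools: potential-based shaping [9], optimism over a growing set of known states [2, 7], Khasminskii's moment argument [8], and the addition of a small linear contract to make incentives robust [4].

## 2 Model

An instance is a tuple $(S,A,P,R^A,R^P,H,B)$ as in [1], with rewards in $[0,1]$ and $B>0$. Throughout, the MDP is *layered*: $S=S_1\cup\dots\cup S_H$, $S_1=\{s_0\}$, actions in $S_h$ lead to $S_{h+1}$, and an episode ends after the action in $S_H$. Let $n=|S|$, and let $N$ be the number of state-action pairs, which we call *pairs*.

Let $V(\pi,R)$ be the expected total reward of policy $\pi$, and let $\mathcal A(R)$ be the set of optimal deterministic policies. A *bonus* is a nonnegative function $b$ on pairs. The benchmark is
$$V^P_\star=\max\{V(\pi,R^P):\ b\ge0,\ \|b\|_1\le B,\ \pi\in\mathcal A(R^A+b)\}.$$

### 2.1 The Learning Problem

Principal knows the layers, the action sets, $R^P$ and $B$. She does not know $R^A$ or $P$. Fix a budget factor $\beta=1+\alpha$ and a noise level $\nu\ge0$. Each episode has three steps:

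1. Principal posts a bonus $b$ with $\|b\|_1\le\beta B$.
2. Agent receives a perturbation $\zeta$ with entries in $[0,\nu B]$ and picks a policy in $\mathcal A(R^A+\zeta+b)$.
3. The policy is executed, and Principal observes the states and actions of the trajectory.

The perturbation represents small differences between successive agents. In our upper bounds, both $\zeta$ and the tie-breaking may depend adversarially on the past and on $b$. In our lower bound, $\zeta$ is independent uniform noise.

**Definition 1.** A bonus $b$ is *$\varepsilon$-optimal* if $\|b\|_1\le\beta B$ and $V(\pi,R^P)\ge V^P_\star-\varepsilon$ for every permitted $\zeta$ and every $\pi\in\mathcal A(R^A+\zeta+b)$.

We assume $\varepsilon\in(0,1)$. From now on, we measure Agent's rewards and all bonuses in units of $B$, so $B=1$. Our algorithms use no bound on $R^A$.

### 2.2 Gaps and Plans

Let $V_b$ and $Q_b$ be the optimal value functions for $R^A+b$. The *gap* of a pair is $g_b(s,a)=V_b(s)-Q_b(s,a)$. For a function $U$ on states, write $PU(s,a)=\sum_{s'}P(s,a,s')U(s')$, which is zero in the last layer.

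**Observation 1.**

1. *For any real function $r$ on pairs, the value of a policy from $s$ under $R^A+b+r$ equals $V_b(s)$ plus its value under $r-g_b$.*
2. *Adding one constant to all pairs changes no gap.*
3. *If $b$ is posted, every pair that Agent plays has $g_b\le H\nu$, and his policy satisfies $V(\pi,R^A+b)\ge V_b(s_0)-H\nu$.*

All proofs appear in the appendix.

A *plan* $\psi$ is a set of pairs with at most one action per state. To *follow* $\psi$ is to start at $s_0$, play its actions, and stop at the first state where it has none. Its *cost* is $g_b(\psi)=\sum_{x\in\psi}g_b(x)$.

Suppose we have estimates $\hat g\ge0$ with $|\hat g-g_b|\le\tau$ on $\psi$. Let $\mathrm{pay}(\psi)$ be the bonus that places $\hat g(x)+3H\tau$ on each $x\in\psi$, zero on the other actions of the same states, and $3H\tau$ on every remaining pair.

**Lemma 1.** *Assume $H\nu\le\tau/2$. Under $b+\mathrm{pay}(\psi)$, Agent plays the action of $\psi$ at every visited state where $\psi$ has one.*

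*This remains true if we add $t\in[0,g_b(x)+\tau]$ to one pair $x$ in a layer after those of $\psi$. On reaching the state of $x$, Agent then plays $x$ if $t>g_b(x)+\tau/2$, and does not play it if $t<g_b(x)-\tau/2$.*

### 2.3 Warmup Example

**Example 1.** The initial state leads uniformly to one of $k$ states. At each of them, Agent can quit for free or pay $1$ to move to a common state $z$. Paying all the gaps costs $k$, whereas a single bonus of $1$ at $z$ has the same effect. Thus, when trajectories merge, one bonus can pay for many decisions. To benefit from this, a learner must discover where to put it.

## 3 Stochastic Trees and Deterministic Decision Processes

We begin with the two classes of [1]. In a *stochastic tree*, every state other than $s_0$ has one parent. In a *DDP*, all transitions are deterministic. In both classes, the indifference observation of [1] implies that Principal loses nothing by paying gaps directly. It is therefore enough to learn the part of the MDP that affordable plans can reach.

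### 3.1 The SURVEY Algorithm

SURVEY starts from a base bonus $b$ and has an allowance $C$ for paying gaps. It builds a set $Z$ of pairs with estimates $\hat g$ and $\hat P$. The sample size $M$ is set in Appendix B.

> **Algorithm 1: SURVEY$(b,C,\rho,\tau)$**
>
> 1. Set $Z\gets\emptyset$. Execute Lines 2–6 for every state $s$, layer by layer.
> 2. Consider the plans $\psi\subseteq Z$ in earlier layers that reach $s$ with probability at least $2\rho$ under $\hat P$. Pick one that minimizes $\hat g(\psi)$.
> 3. Set $\ell(s)\gets C+n\tau-\hat g(\psi)$, or $\ell(s)\gets-\infty$ if there is no such plan.
> 4. For each action $a$ and each $t=0,\tau/2,\tau,\dots$ with $t\le\ell(s)+\tau$, execute Lines 5–6.
> 5. Post $b+\mathrm{pay}(\psi)+t\mathbf 1_{(s,a)}$ for $\lceil 2M/\rho\rceil$ episodes.
> 6. If $(s,a)$ was played at least $M$ times, add it to $Z$, set $\hat g(s,a)\gets t$, estimate $\hat P(s,a,\cdot)$ from the first $M$ plays, and move to the next action.

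Line 2 finds the cheapest known way to reach $s$. The number $\ell(s)$ is the allowance left on arrival, and Lines 4–6 spend it on pricing the actions at $s$.

**Lemma 2.** *Assume $H\nu\le\tau/2$, and let $p,\rho\in(0,1/3]$. SURVEY posts bonuses of norm at most $\|b\|_1+C+5HN\tau$ and uses $\mathrm{poly}(N,C/\tau,1/\rho)\log(1/p)$ episodes. With probability at least $1-p$, it succeeds in the following sense:*

1. *Every $x\in Z$ has $|\hat g(x)-g_b(x)|\le\tau$ and $\|\hat P(x,\cdot)-P(x,\cdot)\|_1\le\rho/H$.*
2. *The set $Z$ contains every $(s,a)$ with $g_b(s,a)\le\ell(s)$.*
3. *If a plan $\psi\subseteq Z$ reaches $s$ with probability at least $3\rho$, then $\ell(s)\ge C-g_b(\psi)$.*

One call with $b=0$ gives the following result.

**Theorem 3.** *Let the instance be a layered stochastic tree or DDP, let $\alpha>0$, and let $\nu\le\alpha/(10H^2N)$. Principal can find an $\varepsilon$-optimal bonus with probability $0.99$ in $\mathrm{poly}(N,1/\varepsilon,1/\alpha)$ episodes.*

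## 4 A Lower Bound for General MDPs

The hard instances contain a corridor that is too wide for direct payments. Agent can be drawn through it cheaply by bonuses on a secret set of prizes at its end. If Principal guesses that set incorrectly, Agent collects her bonuses through a side road.

Let $m\ge2$ be a power of two, and let $\sigma\in\{0,1\}^m$ be the secret. Set
$$W=m\lceil1280\beta\rceil,\qquad \gamma=\frac1{32m^2},\qquad J=2m+\log_2(2m)+1.$$
For this construction, number the layers $0,\dots,J$. Unless stated otherwise, a state has one action and that action is free.

- **Prizes.** Layer $J$ contains $2m$ prizes $(i,j)\in[m]\times\{0,1\}$ and one dummy state.
- **Corridor.** Each of the layers $1,\dots,J$ contains $W$ corridor states. To *advance* is to move to a uniformly random corridor state of the next layer. The state $s_0$ advances, as do the corridor states in layers $2m<h<J-1$.
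- **Gates.** A corridor state in a layer $h\le2m$ is a *gate*. Its action *go* costs $\gamma$ and advances. Its action *quit* leads to the state $q_{h+1}$ of the side road.
- **Selectors.** Each corridor state in layer $J-1$ has a label $i\in[m]$, with $W/m$ states per label. Its action $j\in\{0,1\}$ leads to prize $(i,j)$ with probability $1/2$ and advances otherwise. The action is free if $j=\sigma_i$ and costs $3\beta$ otherwise.
- **Side road.** The states $q_1,\dots,q_{2m+1}$ form a path, with $q_h$ in layer $h$. The last is the root of a deterministic binary tree in layers $2m+1,\dots,J-1$. The $2m$ actions at its bottom level correspond to the prizes. Each leads to its own prize with probability $1/8$, to a uniformly random prize with probability $1/2$, and to the dummy state otherwise.

Principal earns $1$ when Agent plays *go* in layer $2m$, and nothing elsewhere. Costs are in units of $B$. Taking $B=1/(3\beta)$ and $R^A=1-B\cdot\text{cost}$ places the original rewards in $[0,1]$.

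**Theorem 4.** *For every $\beta\ge1$, these instances have at most two actions per state, $H\le4m$, $|S|=O(\beta m^2)$ and $V^P_\star=1$. They differ only in $R^A$.*

*Let $0<\nu\le1/N$, let all noise entries be independent and uniform on $[0,\nu]$, and let $\sigma$ be uniform. Then any learner with budget factor $\beta$ earns a reward during her first $T$ episodes with probability at most*
$$5T\,\frac{\beta}{\nu}\,e^{-m/8}.$$

Showing that Agent rarely crosses the corridor is not enough, since his early decisions could reveal what he knows about its end. The proof also shows that the corridor shrinks the influence of $\sigma$ on those decisions exponentially, so that the noise hides it.

## 5 An Algorithm for General MDPs

We now match Theorem 4 up to logarithmic factors in the exponent. The first ingredient shows that SURVEY learns about policies whose total cost far exceeds its allowance.

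**Definition 2.** A deterministic policy is *$D$-stable* for $b$ if, from every state, its expected sum of remaining gaps $g_b$ is at most $D$. A state is *mapped* by a call to SURVEY if $\ell(s)\ge D$.

By Observation 1, a policy is $D$-stable exactly when its value is within $D$ of $V_b$ at every state.

**Lemma 3.** *Let $\eta\in(0,1)$, and suppose that $\Gamma:=2D\ln(4/\eta)\le C/4$ and*
$$\rho\le\frac{\eta}{12n\min\{e^{2n\Gamma/C},\,n^H\}}.$$
*After a successful call to SURVEY$(b,C,\rho,\tau)$, every $D$-stable policy for $b$ visits an unmapped state with probability at most $\eta$.*

The second ingredient supplies suitable base bonuses. An optimal bonus may have a large support, but a sparse bonus can approximate the values that it gives Agent. Write $b_{\ge h}$ for the restriction of $b$ to layers $h,\dots,H$.

**Lemma 4.** *Let $\theta,\delta>0$ and $u=\delta/(1+\theta^{-1}\ln n)$. There are a bonus $b^\star$ attaining $V^P_\star$, with $\|b^\star\|_1\le1$, and a bonus $c$ whose entries are multiples of $u$, such that*
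$$\|b^\star-c\|_\infty\le\delta,\qquad 0\le V_{b^\star}-V_c\le\delta,\qquad \|c_{\ge h}\|_1\le e^\theta\|b^\star_{\ge h}\|_1\ \text{ for all }h.$$

Posting $c$ need not give Principal any utility. She uses it as a fixed reference against which to measure gaps.

### 5.1 The APAR Algorithm

The Anchored Principal-Agent Reward shaping algorithm (APAR) has a trade-off parameter $\omega\in(0,1]$. Its other parameters are
$$\eta=\frac{\varepsilon}{24HN},\quad L=\ln\frac4\eta,\quad \theta=\frac{\min\{\alpha,1\}}8,\quad C=\frac\alpha4,\quad \delta=\frac{\omega\alpha}{192L},$$
$$D=6\delta,\quad \lambda=\frac\delta N,\quad \tau=\frac{\varepsilon\lambda}{18H},\quad \rho=\frac{\eta}{12n\min\{e^{\omega n/2},n^H\}}.$$
These satisfy the assumptions of Lemma 3 with $\Gamma=\omega C/4$.

An *anchor* is a bonus of norm at most $2$ whose entries are multiples of $u$. Fix an anchor $c$. The *hybrid* $b^{(h)}$ equals $b$ before layer $h$ and equals $c$ from layer $h$ onward. By Observation 1, $V_b-V_c$ is the fixed point of
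$$T_bU(s)=\max_a\big\{b(s,a)-c(s,a)-g_c(s,a)+PU(s,a)\big\}.$$

APAR maintains a set $K$ of states at which it has estimates of $g_c$ and $P$. For $s\in K$, define $\hat T_bU(s)$ by using these estimates and maximizing over the actions that have them. We call $(b,U)$ a *candidate* if:

- $b\ge0$, $\|b-c\|_\infty\le2\delta$, and $\|b^{(h)}\|_1\le1+\alpha/2$ for $h=1,\dots,H+1$;
- $U$ takes values in $[0,2\delta]$, and $|U(s)-\hat T_bU(s)|\le2\tau$ for all $s\in K$.

> **Algorithm 2: APAR**
>
> 1. For every anchor $c$, set $K\gets\emptyset$ and execute Lines 2–5.
> 2. Choose $(b,U^0,U^1)$ to maximize $U^1(s_0)-U^0(s_0)$, subject to $(b,U^0)$ and $(b+\lambda R^P,U^1)$ being candidates. If there is no such triple, discard $c$.
> 3. For each of these two bonuses and each $h\in[H]$, run SURVEY with its $h$-th hybrid as the base. Add to $K$ every mapped state of $S_h\setminus K$, together with its estimates.
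> 4. If $K$ grew, return to Line 2.
> 5. Record $b+\lambda R^P$ with score $U^1(s_0)-U^0(s_0)$.
> 6. Return a recorded bonus with the highest score.

Line 2 is optimistic. Giving Agent a share $\lambda$ of Principal's reward raises his value by at least $\lambda$ times her utility, and APAR seeks the bonus for which this increase could be largest.

Line 3 tests the prediction one layer at a time. Under the $h$-th hybrid, the gaps in layer $h$ are exactly $g_c$, so all measurements refer to the same anchor. The next lemma says that a wrong prediction always reveals a new state.

**Lemma 5.** *Suppose that all calls to SURVEY succeed. If the calls in Line 3 for a candidate $(b,U)$ add no state to $K$, then*
$$|V_b(s_0)-V_c(s_0)-U(s_0)|\le H(4\tau+D\eta).$$

**Theorem 5.** *Consider any layered instance. Let $1<\beta\le n$, $\bar\alpha=\min\{\alpha,\alpha^2\}$ and $L=\ln(96HN/\varepsilon)$, and assume*
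$$\nu\le\nu_0:=\frac{\varepsilon\min\{\alpha,n^{-1/2}\}}{7000H^2NL}.$$
*For a suitable $\omega$, APAR respects the budget $\beta$ in every episode and returns an $\varepsilon$-optimal bonus with probability $0.99$. Its number of episodes is at most*
$$\exp\Big(O\Big(\min\Big\{HL,\ \sqrt{nL^3/\bar\alpha}\Big\}+L^3/\bar\alpha\Big)\Big).$$

**Corollary 1.** *Fix $\varepsilon\le1/2$ and $\beta_0>1$. Let $H\le n\le N/2$, $\beta_0\le\beta\le n$ and $\nu=\nu_0$. Let $T$ be the least number of episodes that suffices to find an $\varepsilon$-optimal bonus with probability $0.99$ on all layered instances with at most $H$ layers, $n$ states and $N$ pairs. With $k=\min\{H,\sqrt{n/\beta}\}$,*
$$\Omega(k)-O(\log N)\ \le\ \log(T+1)\ \le\ O(k\log^3N).$$

## 6 A Noiseless Agent

For constant $\beta$, Theorem 4 gives an exponential bound even at noise level $e^{-m/16}$. The noise cannot be removed altogether. A noiseless Agent responds to exponentially small changes in value, so his early decisions can reveal the gaps at states that he almost never visits.

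**Theorem 6.** *Let $\nu=0$ and $\alpha>0$, and suppose that Principal knows $P$. In every layered instance, she can find an $\varepsilon$-optimal bonus with probability $0.99$ in $\exp(O(L+L^3/\bar\alpha))$ episodes.*

The transitions are also known in Theorem 4. For constant $\beta>1$, exponentially small noise therefore raises the sample complexity from at most quasi-polynomial to $\exp(\tilde\Theta(\sqrt{|S|}))$.

## 7 Discussion

With a slightly noisy Agent, a budget on posted bonuses makes exploration exponentially hard, regardless of computing power. The difficulty comes from bonuses that pay for many decisions at once, and it disappears in the two classes studied in [1].

Several questions remain. Our exponents differ by logarithmic factors, and we do not determine the dependence on $\alpha$ as $\alpha\to0$. For a noiseless Agent with unknown transitions, we have only the upper bound of Theorem 5. Finally, our algorithms solve hard planning problems between episodes, and we make no claim about their running time.

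## References

[1] O. Ben-Porat, Y. Mansour, M. Moshkovitz, and B. Taitler. Principal-agent reward shaping in MDPs. *AAAI*, 2024. arXiv:2401.00298.

[2] R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.

[3] I. Dogan, Z.-J. M. Shen, and A. Aswani. Learning to incentivize perfect-knowledge agents with unobserved rewards. arXiv:2304.07407.

[4] P. Dütting, T. Roughgarden, and I. Talgam-Cohen. The complexity of contracts. *SIAM Journal on Computing*, 2021.

[5] N. Helou. Microeconomic foundations of multi-agent learning. arXiv:2601.03451.

[6] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[7] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

[8] R. Z. Khasminskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 1959.

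[9] A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

[10] A. Scheid et al. Incentivized learning in principal-agent bandit games. arXiv:2403.03811.

[11] M. Simchowitz and A. Slivkins. Exploration and incentives in reinforcement learning. arXiv:2103.00360.

[12] J. Wu, S. Chen, M. Wang, H. Wang, and H. Xu. Contractual reinforcement learning: Pulling arms with invisible hands. arXiv:2407.01458.

[13] H. Zhang and D. C. Parkes. Value-based policy teaching with active indirect elicitation. *AAAI*, 2008.

[14] H. Zhang, D. C. Parkes, and Y. Chen. Policy teaching through reward function learning. *EC*, 2009.

[15] B. Zhu, S. Bates, Z. Yang, Y. Wang, J. Jiao, and M. I. Jordan. The sample complexity of online contract design. *EC*, 2023.

## A Proofs Omitted From Section 2

**Proof of Observation 1.** The first claim follows by telescoping the identity $R^A+b=-g_b+V_b-PV_b$ in expectation. The second holds because all trajectories from a given state have the same length.

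For the third, note that $Q_b\le Q_{b+\zeta}\le Q_b+H\nu$. A played pair satisfies $Q_{b+\zeta}(s,a)=V_{b+\zeta}(s)\ge V_b(s)$, so its gap is at most $H\nu$. Likewise, $V(\pi,R^A+b)\ge V_{b+\zeta}(s_0)-H\nu\ge V_b(s_0)-H\nu$. ∎

**Proof of Lemma 1.** Subtract $3H\tau$ from all pairs and apply Observation 1. The posted gaps are those of a reward function that:

- lies in $[-\tau,\tau]$ on $\psi$;
- is at most $-3H\tau$ on the competing actions at the states of $\psi$;
- equals $-g_b$ elsewhere, except that it equals $t-g_b(x)\le\tau$ at $x$.

At every state, the best immediate reward lies in $[-\tau,\tau]$. Hence an action of $\psi$ has $Q$-value at least $-H\tau$, while its competitors have $Q$-value at most $-2H\tau$. Their gaps exceed $H\nu$, so they are not played.

All optimal values after the layer of $x$ are zero, so at its state the $Q$-values equal the immediate rewards. If $t>g_b(x)+\tau/2$, every other action there has a gap above $H\nu$. If $t<g_b(x)-\tau/2$, another action has reward zero, and $x$ has a gap above $H\nu$. ∎

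## B Proofs Omitted From Section 3

**Proof of Lemma 2.** Every posted bonus has $\hat g(\psi)+t\le C+(n+1)\tau$, which gives the norm bound. Line 5 is executed at most $I=N(2C/\tau+2n+3)$ times. Set
$$M=\big\lceil4(H/\rho)^2(n+\ln(2I/p))\big\rceil.$$

Consider one execution, and assume that all earlier estimates satisfy item 1. The true and estimated probabilities that a plan in $Z$ reaches $s$ differ by at most $\rho$. The selected plan therefore reaches $s$ with probability at least $\rho$.

By Lemma 1, the pair $x=(s,a)$ is never played while $t<g_b(x)-\tau/2$. The first grid point above $g_b(x)+\tau/2$ is at most $g_b(x)+\tau$. If this point is tried, then in each episode $x$ is played with conditional probability at least $\rho$. By a Chernoff bound, it is played $M$ times except with probability $e^{-M/4}$. Thus the search stops by this point, its estimate is accurate, and item 2 holds.

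The successors of successive plays of $x$ are independent samples from $P(x,\cdot)$. By Hoeffding's inequality and a union bound over subsets of states, the first $M$ give an inaccurate estimate with probability at most $2^ne^{-M\rho^2/(2H^2)}$. Both failure probabilities are at most $p/(2I)$, so a union bound proves items 1 and 2.

For item 3, the part of the given plan $\psi$ before the layer of $s$ is eligible in Line 2. Its estimated cost is at most $g_b(\psi)+n\tau$. ∎

**Proof of Theorem 3.** Let $(b^\star,\pi^\star)$ be optimal, and let $\psi^\star$ consist of the pairs that $\pi^\star$ plays with positive probability. Put $\Delta=V_{b^\star}-V_0\ge0$. Every $(s,a)\in\psi^\star$ satisfies
$$g_0(s,a)=b^\star(s,a)+P\Delta(s,a)-\Delta(s).$$
In a tree or a DDP, $\sum_{x\in\psi^\star}P(x,s')\le1$ for every $s'$, and this sum is positive only at states of $\psi^\star$. Summing the identity gives $g_0(\psi^\star)\le1$.

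Run SURVEY$(0,1,\rho,\tau)$ with $\rho=\varepsilon/(5nH)$, $\tau=\alpha/(5HN)$ and $p=0.01$. If $(s,a)\in\psi^\star\setminus Z$, then $\psi^\star\cap Z$ reaches $s$ with probability below $3\rho$. Otherwise, Lemma 2 would give $\ell(s)\ge1-g_0(\psi^\star\cap Z)\ge g_0(s,a)$, and hence $(s,a)\in Z$. So $\pi^\star$ leaves $Z$ with probability at most $3n\rho$.

Let $v(\psi)$ be Principal's expected reward while following $\psi$. Then $v(\psi^\star\cap Z)\ge V^P_\star-3nH\rho$. For plans in $Z$, the estimate of $v$ under $\hat P$ has error at most $H\rho$.

Choose the plan $\psi\subseteq Z$ with the best estimate subject to $\hat g(\psi)\le1+n\tau$, and output $\mathrm{pay}(\psi)$. Its norm is at most $1+\alpha$. By Lemma 1 and $R^P\ge0$, it yields at least $v(\psi)\ge V^P_\star-5nH\rho=V^P_\star-\varepsilon$. ∎

## C Proofs Omitted From Section 4

**Proof of Theorem 4.** The size bounds follow from the construction. To see that $V^P_\star=1$, place $1/m$ on each prize $(i,\sigma_i)$. The corridor then yields an expected bonus of $1/(2m)$, and the side road yields $3/(8m)$. The difference exceeds the total gate cost $2m\gamma=1/(16m)$, so Agent always plays *go*.

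Now fix an episode, and let $\tilde b=b+\zeta$. Then $\tilde b\ge0$ and $\|\tilde b\|_1\le2\beta$, so a selector action of cost $3\beta$ is never optimal. Let $w_h$ be the total of $\tilde b$ on the corridor states of layer $h$.

For $0\le h\le2m$, let $Y_h$ be the average of $V_{\tilde b}$ over the corridor states of layer $h+1$, minus $V_{\tilde b}(q_{h+1})$. At a gate $s$ in layer $h$, the advantage of *go* over *quit* is
$$\tilde b(s,\mathrm{go})-\gamma+Y_h-\tilde b(s,\mathrm{quit}).\tag{1}$$
Moreover, $Y_{h-1}=\Phi_h(Y_h)$, where
$$\Phi_h(y)=\frac1W\sum_{\text{gates }s\text{ in layer }h}\max\{\tilde b(s,\mathrm{go})-\gamma+y,\ \tilde b(s,\mathrm{quit})\}-\tilde b(q_h).$$
Each $\Phi_h$ is nondecreasing and $1$-Lipschitz, and it does not depend on $\sigma$.

*Step 1: the prizes rarely help.* Let $\mathrm{av}$ and $\mathrm{mx}$ be the average and the maximum of $\tilde b$ over the $2m$ prizes. Call $\sigma$ *lucky* if
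$$\frac1m\sum_i\tilde b(i,\sigma_i)>\mathrm{av}+\frac{\mathrm{mx}}4.$$
For fixed $\tilde b$, Hoeffding's inequality shows that a uniform $\sigma$ is lucky with probability at most $e^{-m/8}$.

The value of $q_{2m+1}$ is at least $\mathrm{av}/2+\mathrm{mx}/8$. From a uniform corridor state of layer $2m+1$, Agent visits each corridor state with probability at most $1/W$, and each prize $(i,\sigma_i)$ with probability $1/(2m)$. So, unless $\sigma$ is lucky,
$$Y_{2m}\le\bar Y_{2m}:=\frac1W\sum_{h>2m}w_h.$$
Define $\bar Y_{h-1}=\Phi_h(\bar Y_h)$. This sequence depends only on $\tilde b$.

*Step 2: most layers are closed.* Call a gate layer $h$ *closed* if $\bar Y_h\le\gamma/2$ and $w_h\le W\gamma/8$. Since $\Phi_h(y)\le(y-\gamma)^++w_h/W$,
$$\bar Y_{h-1}^+\le\bar Y_h^+-\frac\gamma2\,\mathbf 1[\bar Y_h>\gamma/2]+\frac{w_h}W.$$
Summing over $h$ shows that at most $4\beta/(W\gamma)$ gate layers have $\bar Y_h>\gamma/2$. At most $16\beta/(W\gamma)$ have $w_h>W\gamma/8$. Hence at most $20\beta/(W\gamma)\le m/2$ gate layers are not closed.

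In a closed layer, at most $W/4$ gates have $\tilde b(s,\mathrm{go})\ge\gamma/2$. At all other gates, *quit* strictly attains the maximum in $\Phi_h(y)$ for every $y\le\gamma/2$. Thus $\Phi_h$ is $(1/4)$-Lipschitz on $(-\infty,\gamma/2]$.

At least $m/2$ of the layers $m+1,\dots,2m$ are closed, and $\bar Y_{2m}-Y_{2m}\le4\beta$. Therefore, unless $\sigma$ is lucky,
$$0\le\bar Y_h-Y_h\le4\beta\,2^{-m}\qquad\text{for all }h\le m.\tag{2}$$

*Step 3: coupling.* Define a *reference Agent* as follows. In layers $h\le m$, he plays *go* exactly when expression (1), with $\bar Y_h$ in place of $Y_h$, is nonnegative. In layer $m+1$, he quits. On the side road he acts optimally, and these choices are almost surely unique and do not depend on $\sigma$. He never gives Principal a reward.

Run the learner against the reference Agent. This entire run is independent of $\sigma$. Couple it with the real run by using the same randomness. By (2), the runs agree until one of the following events occurs in an episode of the reference run.

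1. The secret is lucky for $\tilde b$. This has probability at most $e^{-m/8}$.
2. The reference Agent passes the first $m$ gates. At least $m/2$ of these layers are closed, so this has probability at most $2^{-m}$.
3. At a visited gate in the first $m$ layers, his version of (1) lies in $[0,4\beta2^{-m}]$.

To bound the third event, draw the uniform gate $s$ of each layer in advance, independently of the noise. The entry $\zeta(s,\mathrm{go})$ is uniform on $[0,\nu]$ and independent of the other terms of the expression, since $\bar Y_h$ involves only later layers. The event therefore has probability at most $4m\beta2^{-m}/\nu$.

Because $\beta/\nu\ge1$ and $5m2^{-m}\le4e^{-m/8}$, the three bounds sum to at most $5(\beta/\nu)e^{-m/8}$. A union bound over episodes completes the proof. ∎

## D Proofs Omitted From Section 5

**Proof of Lemma 3.** Let $\pi$ be $D$-stable. Let $G_h$ be the gap of the pair that it plays in layer $h$, and let $G=\sum_hG_h$. We have
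$$G^k\le k!\sum_{h_1\le\dots\le h_k}G_{h_1}\cdots G_{h_k}.$$
Conditioning successively, starting from the last index, gives $\mathbb E[G^k]\le k!D^k$. Hence $\mathbb E[e^{G/(2D)}]\le2$ and $\Pr[G>\Gamma]\le\eta/2$.

Let $E$ be the set of trajectories of $\pi$ that have $G\le\Gamma$ and visit an unmapped state. It remains to show that $\Pr[E]\le\eta/2$.

Call a set $\varphi$ of pairs of $\pi$ *cheap* if $g_b(\varphi)\le3C/4$. We claim that the trajectories of $E$ contained in a cheap $\varphi$ have total probability at most $3n\rho$. Every action of $\pi$ has gap at most $D$, so such a trajectory follows $\varphi\cap Z$ until its first unmapped state $s$. This plan reaches $s$ with probability below $3\rho$, since otherwise $\ell(s)\ge C/4\ge D$. Summing over $s$ proves the claim.

Each trajectory of $E$ is itself cheap, and there are at most $n^H$ of them. Thus $\Pr[E]\le3n\rho\,n^H$.

For a second bound, draw $\varphi$ by including each pair $x$ of $\pi$ independently with probability $e^{-2ng_b(x)/C}$. Since $ye^{-2ny/C}\le C/(4n)$ for $y\ge0$, the expected cost of $\varphi$ is at most $C/4$.

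Fix a trajectory in $E$. It is contained in $\varphi$ with probability at least $e^{-2n\Gamma/C}$. Independently, the other pairs of $\varphi$ cost at most $C/2$ with probability at least $1/2$. If both events occur, $\varphi$ is cheap. Averaging the claim over $\varphi$ gives
$$\tfrac12e^{-2n\Gamma/C}\Pr[E]\le3n\rho.$$
By the choice of $\rho$, one of the two bounds gives $\Pr[E]\le\eta/2$. ∎

**Proof of Lemma 4.** Take an optimal solution $(b^\star,\pi)$. By changing $\pi$ at unreachable states, we may assume that it is optimal for Agent from every state. Deleting the bonuses on pairs outside $\pi$ preserves this property, so assume there are none. We also place $c$ only on pairs of $\pi$, and we omit the action $\pi(s)$ from the notation.

Start one trajectory of $\pi$ at every state, and let $d(s)$ be the expected number that visit $s$. Then
$$d(s')=1+\sum_sd(s)P(s,s'),\qquad 1\le d\le n.$$
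Set $\kappa=\theta/u$ and $\Lambda(s)=\kappa^{-1}\ln(n/d(s))\in[0,\delta-u]$.

Define $c$ backward through the layers. Write $\Delta=V_{b^\star}-V_c$ and $w(s)=\sum_{s'}P(s,s')\Delta(s')$. Let $c(s)$ be the least nonnegative multiple of $u$ for which
$$z(s):=w(s)+b^\star(s)-c(s)\le\Lambda(s)+u.$$

Assume inductively that $0\le\Delta\le\delta$ in later layers. If $c(s)>0$, minimality gives $z(s)>\Lambda(s)\ge0$. If $c(s)=0$, then $z(s)\ge w(s)\ge0$. Furthermore, $z(s)=V_{b^\star}(s)-Q_c(s,\pi(s))$, and every other action satisfies $Q_c\le Q_{b^\star}\le V_{b^\star}(s)$. Hence $0\le\Delta(s)\le z(s)\le\delta$. Since $b^\star-c=z-w$, we also get $\|b^\star-c\|_\infty\le\delta$.

It remains to bound the norm. Let $F(y)=e^{\kappa y}-1$. Jensen's inequality gives $F(w(s))\le\sum_{s'}P(s,s')F(z(s'))$. Multiply by $d(s)$ and sum over the states in layers $h,\dots,H$. The recursion for $d$ yields
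$$\sum_sd(s)F(w(s))\le\sum_sd(s)F(z(s)).$$
By convexity, $F(z)-F(w)\le F'(z)(z-w)$. Therefore, summing over the same states,
$$\sum_sd(s)e^{\kappa z(s)}\big(b^\star(s)-c(s)\big)\ge0.$$
The weight $d(s)e^{\kappa z(s)}$ is always at most $ne^\theta$, and it is at least $n$ whenever $c(s)>0$. This proves $\|c_{\ge h}\|_1\le e^\theta\|b^\star_{\ge h}\|_1$. ∎

**Proof of Lemma 5.** First take any $b$ with $\|b-c\|_\infty\le2\delta$ and any $U$ with values in $[0,2\delta]$. The term of action $a$ in $T_bU(s)$ is at most $4\delta-g_c(s,a)$, and the term of a zero-gap action is at least $-2\delta$. So $T_bU$ takes values in $[-2\delta,4\delta]$, and a maximizing action has $g_c\le6\delta=D$.

At a state of $K$, this action has been estimated. Each estimated term has error at most $\tau+2\delta\rho/H\le2\tau$. Hence
$$|\hat T_bU-T_bU|\le2\tau\quad\text{on }K.\tag{3}$$
In particular, a candidate satisfies $|T_bU-U|\le4\tau$ on $K$, and $|T_bU-U|\le D$ everywhere.

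Let $r=b-c-g_c$, and let $(s^i,a^i)$ denote the pair played in layer $i$. For a function $X$ on $S_h$, define
$$f_h(X)=\max_\pi\ \mathbb E_\pi\Big[\sum_{i<h}r(s^i,a^i)+X(s^h)\Big],$$
omitting the last term when $h=H+1$. Then
$$f_1(U)=U(s_0),\qquad f_{h+1}(U)=f_h(T_bU),\qquad f_{H+1}(U)=V_b(s_0)-V_c(s_0).$$
It suffices to show that $|f_h(T_bU)-f_h(U)|\le4\tau+D\eta$ for each $h$.

For $X\in\{U,T_bU\}$, let $\pi_X$ solve the problem $f_h(X)$ by backward induction before layer $h$, and let it play actions with $g_c=0$ from layer $h$ onward. By Observation 1, the hybrid $b^{(h)}$ corresponds to the reward $r$ before layer $h$ and $-g_c$ afterward.

The values of $X$ lie in an interval of length $D$. Removing the terminal payoff $X$ therefore leaves $\pi_X$ within $D$ of optimal from every state. That is, $\pi_X$ is $D$-stable for $b^{(h)}$.

Every state of $S_h$ mapped by the call with base $b^{(h)}$ already belongs to $K$. By Lemma 3, $\Pr_{\pi_X}[s^h\notin K]\le\eta$. Evaluating each optimizer in the other problem gives
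$$|f_h(T_bU)-f_h(U)|\le\max_{X\in\{U,T_bU\}}\mathbb E_{\pi_X}\big|T_bU(s^h)-U(s^h)\big|\le4\tau+D\eta.\qquad∎$$

**Proof of Theorem 5.** We use either $\omega=1$ or $\omega=\min\{1,\sqrt{L^3/(\bar\alpha n)}\}$. In both cases $\omega\alpha\ge\min\{\alpha,n^{-1/2}\}$, so $\nu\le\nu_0$ implies $H\nu\le\tau/2$.

*Budget.* Every posted bonus has norm at most $1+\alpha/2+C+5HN\tau\le1+\alpha$. The output has norm at most $1+\alpha/2$.

*Utility.* Each anchor causes at most $2H(n+1)$ calls to SURVEY. Choose $p$ so that all calls, over all anchors, succeed with probability $0.99$. Assume that they do.

Let $b^\star$ and $c$ be given by Lemma 4. Then $c$ is an anchor. Consider
$$b=b^\star,\qquad U^0=V_{b^\star}-V_c,\qquad U^1=V_{b^\star+\lambda R^P}-V_c.$$
Both $b^\star$ and $b^\star+\lambda R^P$ are within $2\delta$ of $c$ entrywise, and their hybrids have norm at most $e^\theta+\lambda N\le1+\alpha/2$. Both $U^0$ and $U^1$ lie in $[0,\delta+\lambda H]\subseteq[0,2\delta]$ and are exact fixed points of their operators.

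By (3), this triple is feasible in every execution of Line 2 for $c$. Its score is at least $\lambda V^P_\star$. So $c$ is never discarded, and the returned bonus $\hat b=b+\lambda R^P$ has score at least $\lambda V^P_\star$.

Lemma 5 applies to whichever anchor produced $\hat b$. It gives
$$V_{\hat b}(s_0)-V_b(s_0)\ge\lambda V^P_\star-2H(4\tau+D\eta).$$
For any response $\pi$ to $\hat b$, Observation 1 gives
$$V_b(s_0)+\lambda V(\pi,R^P)\ge V(\pi,R^A+\hat b)\ge V_{\hat b}(s_0)-H\nu.$$
Since $8H\tau+2HD\eta+H\nu\le(\frac49+\frac12+\frac1{36})\varepsilon\lambda\le\varepsilon\lambda$, we conclude that $V(\pi,R^P)\ge V^P_\star-\varepsilon$.

*Episodes.* There are at most $(N+1)^{2/u}=\exp(O(L^3/(\omega\bar\alpha)))$ anchors. By Lemma 2, the logarithm of the total number of episodes is
$$O\Big(\frac{L^3}{\omega\bar\alpha}+\min\{\omega n,HL\}+L+\ln\frac1\omega\Big).$$
As $\beta\le n$, we have $\ln(1/\omega)=O(L)$ and $L\le\sqrt{nL^3/\bar\alpha}$. The better of the two choices of $\omega$ gives the stated bound. ∎

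**Proof of Corollary 1.** The proof of Theorem 5 uses $H$, $n$ and $N$ only as upper bounds, and $\bar\alpha=\Theta(\beta)$ here. This gives the upper bound.

For the lower bound, we may assume that $k$ exceeds a large constant. Apply Theorem 4 with $m=\Theta(k)$, and let the learner post her output for one more episode. She then earns a reward with probability at least $0.99/2$. Hence $T+1\ge\nu_0e^{m/8}/(11\beta)$. ∎

## E Proofs Omitted From Section 6

**Proof of Theorem 6.** Run APAR with $\omega=1$ and $\hat P=P$, replacing SURVEY by the procedure below. Given a base $b$, the procedure adds at most $C+5HN\tau$ to the norm and uses $\mathrm{poly}(N,C/\tau,1/\eta,1/p)$ episodes. With probability $1-p$, it returns mapped states and gap estimates such that:

- all estimates are within $\tau$ of $g_b$, and they cover every action with $g_b\le D$ at a mapped state;
- every $D$-stable policy visits an unmapped state with probability at most $\eta$.

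These are the only properties used in Lemma 5 and in the utility analysis of Theorem 5. The bound on the number of anchors then proves the theorem.

*Step 1: removing ties.* Add to $b$ independent uniform amounts from $[0,\tau/(2H)]$, and let $g$ denote the resulting gaps. Then $|g-g_b|\le\tau/2$, and a $D$-stable policy becomes $2D$-stable.

Let $\mu=p\tau/(4HN^2)$. Two given actions at one state have $Q$-values within $\mu$ of each other with probability at most $4H\mu/\tau$. So, with probability $1-p/2$, every state has a unique optimal *default* action and all other gaps are at least $\mu$.

Set $\tau'=\mu/(20H)$ and $\xi=\eta/(8Hn)$. We estimate gaps to accuracy $\tau'$, which also identifies default actions, and we use $\tau'$ in the definition of $\mathrm{pay}$. All batches below are long enough that the remaining failure probability is at most $p/2$.

*Step 2: direct states.* Estimate the visit probabilities of the default policy to accuracy $\xi$. Call a state *direct* if its estimate is at least $2\xi$. At each direct state, measure all gaps up to $2D$ as in Lines 4–6 of SURVEY, using the empty plan. Values change by at most $\tau'<\mu$ beyond the uniform constant, so Agent plays default actions on the way.

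*Step 3: probes.* A *probe* $(x,\psi)$ consists of a measured non-default pair $x$ at a direct state and a plan $\psi$ of measured pairs in later layers. Let $s$ be a state in a layer after all of these. The *sensitivity* $\mathrm{sen}(s)$ is the probability of visiting $s$ after $x$, minus that probability after the default action at the same state. In both cases, play continues with $\psi$ where it is defined and with default actions elsewhere.

Add to the base the bonus $\mathrm{pay}(\psi)$, an amount $t\in\hat g(x)\pm3H\tau'$ on $x$, and a bonus at $s$ that raises its value by $y\in[0,\tau']$. After the transformation in the proof of Lemma 1, all values lie within $5H\tau'=\mu/4$ of zero. So Agent obeys $\psi$, and he plays default actions at all remaining states other than $s$ and the state of $x$.

Consequently, he switches to $x$ when $t$ crosses a threshold $t^*-y\cdot\mathrm{sen}(s)$, where $t^*$ does not depend on $y$. This threshold lies in the stated range of $t$. The state of $x$ is visited with probability at least $\xi$, so bisection finds each further bit of the threshold with one batch.

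Comparing no bonus at $s$ with a bonus of $\tau'$ on all its actions thus determines $\mathrm{sen}(s)$ to exponential accuracy. For $s\in S_h$, put $\xi_h=(\xi/6)^h$. Estimate $\mathrm{sen}(s)$ to accuracy $\xi_h$, and *accept* the probe if the estimate has absolute value at least $2\xi_h$.

An accepted probe has $|\mathrm{sen}(s)|\ge\xi_h$, so further bisection measures $y$ to accuracy $\tau'/8$. A bonus $t'$ on $(s,a)$ gives $y=(t'-g(s,a))^+$. Raise $t'$ from zero in steps of $\tau'/4$, up to $2D+\tau'$, and stop when the measured $y$ exceeds $\tau'/2$. This keeps $y\le\tau'$. Every stopping point is within $\tau'$ of the gap, and the search stops for every gap up to $2D$.

*Step 4: choosing probes.* Give direct states price $0$, and process the other states in layer order. For a state $s$, consider each measured non-default pair $x'$ at an earlier-layer state $s'$ with
$$\mathrm{price}(s')+\hat g(x')\le3C/4.$$
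If $s'$ is direct, try the probe $(x',\emptyset)$. Otherwise, let $(x,\psi)$ be the probe kept for $s'$, and try both $(x,\psi)$ and $(x,\psi\cup\{x'\})$.

Let $\mathrm{price}(s)$ be the least value of $\mathrm{price}(s')+\hat g(x')$ that yields an accepted probe, or $\infty$ if none does. Keep that probe and use it to measure the gaps at $s$. A state is *mapped* if its price is finite.

By induction, the estimated gaps in the probe of $s$ sum to at most $\mathrm{price}(s)$, and those in any tried probe sum to at most $3C/4$. Since $2D\le C/4$ and the remaining additions total at most $N\tau$, the norm bound holds.

Let $w_{x'}(s)$ be the change in the probability of visiting $s$ from $s'$ when $x'$ replaces the default action, with default actions afterward. We claim that $|w_{x'}(s)|\ge\xi$ forces one of the probes tried for $x'$ to be accepted. If $s'$ is direct, the sensitivity is $w_{x'}(s)$ itself. Otherwise, the two sensitivities differ by $\mathrm{sen}(s')\,w_{x'}(s)$. This has absolute value at least $\xi_{h-1}\xi=6\xi_h$, so one of them has absolute value at least $3\xi_h$.

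*Step 5: coverage.* Let $\pi$ be $2D$-stable. For $0\le t\le3C/4$, let $\pi_t$ agree with $\pi$ at the mapped states $s'$ with $\mathrm{price}(s')+\hat g(s',\pi(s'))\le t$, and play default actions elsewhere.

Suppose that $\mathrm{price}(s)>t$. Then $s$ is not direct. By the claim, $|w_{x'}(s)|<\xi$ for every non-default pair $x'$ of $\pi_t$ in an earlier layer. The performance-difference identity [6] gives
$$\Pr_{\pi_t}[\text{visit }s]=\Pr_{\text{default}}[\text{visit }s]+\sum_{x'}\Pr_{\pi_t}[\text{play }x']\,w_{x'}(s)\le(3+H)\xi.\tag{4}$$

By the tail bound in the proof of Lemma 3, a trajectory of $\pi$ has total gap at most $4DL=C/2$, except with probability $\eta/2$. Say that such a trajectory *fails* at the first state whose price exceeds the sum of $\hat g$ over its earlier non-default pairs. These pairs have all been measured, and their sum is at most $C/2+H\tau'\le3C/4$. A trajectory that never fails visits only mapped states.

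Fix $s$, and let $t$ be the largest such sum among the trajectories that fail at $s$. Then $t<\mathrm{price}(s)$, and all these trajectories agree with $\pi_t$ until $s$. By (4), their total probability is at most $(3+H)\xi$. Summing over $s$ gives at most $4Hn\xi=\eta/2$, as required. ∎
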